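# A Short Proof of Tianchai's Strong Convergence Theorem for Strictly Pseudocontractive Mappings and Cocoercive Quasivariational Inclusions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Tianchai proved that, under suitable control conditions, a viscosity scheme in a real Hilbert space converges strongly to a point that is fixed by two infinite families of strict pseudocontractions and solves finitely many cocoercive quasivariational inclusions, provided that such a point exists. We give a short self-contained proof of the whole theorem. We show that every closed ball of positive radius about the expected limit is eventually invariant under the contractions that define the scheme. Convergence then follows at once. The proof uses none of the finite-sum conditions of the original theorem.

## 1. Introduction

In what follows, $H$ is a real Hilbert space, $F(G)$ is the fixed-point set of a mapping $G$, and $P_D$ is the metric projection onto a nonempty closed convex set $D$.

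Given $C:H\to H$ and $M:H\to 2^H$, the *quasivariational inclusion problem* asks for $x\in H$ with

$$0\in Cx+Mx. \tag{1.1}$$

Its solutions form the set $\mathrm{VI}(H,C,M)$. When $M$ is maximal monotone and $\lambda>0$, the *resolvent* $J_{M,\lambda}=(I+\lambda M)^{-1}$ is single-valued and defined on all of $H$, by Minty's theorem [1].

A mapping $G:H\to H$ is called

(i) *nonexpansive* if it is $1$-Lipschitz, and a *$\delta$-contraction* if it is $\delta$-Lipschitz with $\delta\in(0,1)$;

(ii) *$\xi$-cocoercive*, where $\xi>0$, if $\langle Gx-Gy,x-y\rangle\ge\xi\|Gx-Gy\|^2$ for all $x,y$;

(iii) *$k$-strictly pseudocontractive*, where $k\in[0,1)$, if for all $x,y$

$$\|Gx-Gy\|^2\le\|x-y\|^2+k\|(I-G)x-(I-G)y\|^2; \tag{1.2}$$

(iv) *strongly positive with coefficient $c>0$* if it is bounded and linear and $\langle Gx,x\rangle\ge c\|x\|^2$ for all $x$.

Mappings $R_j:H\to H$ and numbers $\mu_j\in(0,1)$ generate the *$W$-mappings* (see [2])

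$$U_{n,n+1}=I,\qquad U_{n,j}=\mu_jR_jU_{n,j+1}+(1-\mu_j)I\quad(j=n,\dots,1),\qquad W_n=U_{n,1}. \tag{1.3}$$

Building on the viscosity method of Moudafi [3], Marino and Xu [4] studied the iteration $x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Sx_n$, with $S$ nonexpansive, $f$ a contraction, and $A$ strongly positive. Tianchai [5] considered the more general scheme

$$\begin{aligned}
y_n&=\gamma_nW_nx_n+(1-\gamma_n)\sum_{i=1}^N\rho_iJ_{M_i,\lambda_i}(x_n-\lambda_iC_ix_n),\\
x_{n+1}&=\alpha_n\gamma f(x_n)+\beta_nBx_n+\big((1-\epsilon_n)I-\beta_nB-\alpha_nA\big)y_n.
\end{aligned} \tag{1.4}$$

Here $x_1\in H$ is arbitrary, $\alpha_n,\gamma_n\in(0,1)$, and $\beta_n,\epsilon_n\in[0,1)$. The other data satisfy the following hypotheses.

**(H1)** For $i=1,\dots,N$, $M_i$ is maximal monotone, $C_i$ is $\xi_i$-cocoercive, $0<\lambda_i\le2\xi_i$, and $\rho_i>0$. Moreover, $\sum_i\rho_i=1$.

**(H2)** For every $j\in\mathbb N$, $S_j$ is $k_1$-strictly and $T_j$ is $k_2$-strictly pseudocontractive. The number $\alpha\in(0,1)$ satisfies $\alpha\ge\max\{k_1,k_2\}$, and $W_n$ is given by (1.3) with

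$$R_j=\alpha I+(1-\alpha)\big(\alpha S_j+(1-\alpha)T_j\big).$$

**(H3)** $A$ and $B$ are self-adjoint and strongly positive with respective coefficients $\overline\delta,\overline\beta\in(0,1]$, and $\|A\|\le1$, $\|B\|=\overline\beta$. The mapping $f$ is a $\delta$-contraction, and $0<\gamma<\overline\delta/\delta$.

**(H4)** The set $\Omega=\bigcap_{j=1}^\infty\big(F(S_j)\cap F(T_j)\big)\cap\bigcap_{i=1}^N\mathrm{VI}(H,C_i,M_i)$ is nonempty.

**Theorem T** ([5, Theorem 3.2]). *Assume* (H1)–(H4), *$\rho_i<1$, $\epsilon_n\le\alpha_n$, $\sup_j\mu_j<1$, and*

- (C1) $\alpha_n\to0$ *and* $\epsilon_n/\alpha_n\to0$;
- (C2) $0<\lim\gamma_n<1$ *and* $\limsup\beta_n<1$;
- (C3) $\sum\alpha_n=\infty$;
- (C4) $\sum|\alpha_{n+1}-\alpha_n|$, $\sum|\beta_{n+1}-\beta_n|$, *and* $\sum|\epsilon_{n+1}-\epsilon_n|$ *are finite;*
- (C5) $\sum|\gamma_{n+1}-\gamma_n|$ *and* $\sum\mu_1\cdots\mu_n$ *are finite.*

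*Then both sequences in* (1.4) *converge strongly to the point $w=P_\Omega(I-A+\gamma f)w$, which is the only solution in $\Omega$ of*

$$\langle(A-\gamma f)w,y-w\rangle\ge0,\qquad\forall y\in\Omega. \tag{1.5}$$

The proof in [5] first bounds the iterates and uses (C4) and (C5) to get $x_{n+1}-x_n\to0$. It then identifies weak cluster points through the limit mapping $\lim W_n$ of [2] and a lemma of Bruck [6]. It ends with a lemma on scalar recursions, as in Xu [7].

For related schemes there is a method, based on a lemma of Maingé [8], that avoids conditions such as (C4). Aoyama and Toyoda [9] apply it to strongly nonexpansive sequences; see also Aoyama and Kohsaka [10] for quasinonexpansive sequences. Closest to our setting, Sulaver [11] combines this kind of argument with a descent inequality for $W_n$, and so needs neither $\lim W_n$ nor $\sup_j\mu_j<1$. The proofs in [9, 11] still follow the orbit. They bound it, derive and solve a perturbed recursion for $\|x_n-w\|^2$, and treat separately the indices at which this quantity increases.

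In this paper we study the mappings instead of the orbit. Write (1.4) as $x_{n+1}=\Phi_nx_n$. For large $n$, $\Phi_n$ is a $(1-\tau\alpha_n)$-contraction, with $\tau>0$ fixed. We show that each closed ball $K$ of positive radius about $w$ satisfies $\Phi_n(K)\subset K$ for all large $n$. Hence, eventually,

$$\operatorname{dist}(x_{n+1},K)\le(1-\tau\alpha_n)\operatorname{dist}(x_n,K),$$

and Theorem T follows.

## 2. Preliminaries

Besides Minty's theorem, we use only the following textbook facts:

- Banach's contraction principle;
- a bounded sequence in $H$ has a weakly convergent subsequence;
- $\|L\|=\sup_{\|x\|=1}|\langle Lx,x\rangle|$ for a bounded self-adjoint operator $L$;
- $P_D$ is nonexpansive, and $p=P_Dx$ if and only if $p\in D$ and $\langle x-p,y-p\rangle\le0$ for all $y\in D$.

Sequences may be indexed by any infinite subset of $\mathbb N$. We write $u_n\sim v_n$ when $\|u_n-v_n\|\to0$. The next three lemmas are classical (see [12] for the first and [13] for the second), and we include their proofs.

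**Lemma 2.1.**

(1) *If $M$ is maximal monotone, $C$ is $\xi$-cocoercive, and $0<\lambda\le2\xi$, then $J_{M,\lambda}(I-\lambda C)$ is nonexpansive with fixed-point set $\mathrm{VI}(H,C,M)$.*

(2) *If $S$ is $k$-strictly pseudocontractive and $k\le\alpha<1$, then $\alpha I+(1-\alpha)S$ is nonexpansive with fixed-point set $F(S)$.*

*Proof.* (1) Put $J=J_{M,\lambda}$. Monotonicity of $M$ gives $\|Jx-Jy\|^2\le\langle x-y,Jx-Jy\rangle$, and cocoercivity gives

$$\|x-y-\lambda(Cx-Cy)\|^2\le\|x-y\|^2-\lambda(2\xi-\lambda)\|Cx-Cy\|^2.$$

So both factors are nonexpansive. The equation $x=J(x-\lambda Cx)$ means $x-\lambda Cx\in x+\lambda Mx$, which is (1.1).

(2) Expanding (1.2) shows that $C=I-S$ is $\frac{1-k}2$-cocoercive. Apply (1) with $M=0$ and $\lambda=1-\alpha$. □

**Lemma 2.2.** *If $G:H\to H$ is nonexpansive, then $F(G)$ is closed and convex. If moreover $z_n\rightharpoonup z$ and $Gz_n\sim z_n$, then $Gz=z$.*

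*Proof.* For each $v\in H$, the function $h_v(p)=\|Gv-p\|^2-\|v-p\|^2$ is continuous and affine, and $h_v(v)=\|Gv-v\|^2$. Hence $F(G)=\bigcap_v\{h_v\le0\}$, which is closed and convex. In the second assertion, $\{z_n\}$ is bounded and $\|Gz-z_n\|\le\|z-z_n\|+o(1)$. Therefore $\|Gz-z\|^2=\lim h_z(z_n)\le0$. □

**Lemma 2.3.** *Let $K$ be the closed ball with center $w$ and radius $r$, and let $u_n=\sum_{l=1}^mt_{n,l}v_{n,l}$ be convex combinations of points $v_{n,l}\in K$. If $\|u_n-w\|\to r$, then $v_{n,l}\sim u_n$ for each $l$ with $\liminf_nt_{n,l}>0$.*

*Proof.* Expanding the squares gives

$$\sum_lt_{n,l}\|v_{n,l}-u_n\|^2=\sum_lt_{n,l}\|v_{n,l}-w\|^2-\|u_n-w\|^2\le r^2-\|u_n-w\|^2\to0.\qquad\square$$

## 3. Main Results

Assume (H1)–(H4), and put

$$S_j'=\alpha I+(1-\alpha)S_j,\qquad T_j'=\alpha I+(1-\alpha)T_j,\qquad V_i=J_{M_i,\lambda_i}(I-\lambda_iC_i). \tag{3.1}$$

By Lemma 2.1, these mappings are nonexpansive and their common fixed-point set is $\Omega$. By Lemma 2.2, $\Omega$ is closed and convex. The mappings

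$$R_j=\alpha S_j'+(1-\alpha)T_j',\qquad U_{n,j},\qquad Q_n:=\gamma_nW_n+(1-\gamma_n)\sum_{i=1}^N\rho_iV_i$$

are built from (3.1) by composition and convex combination, so they too are nonexpansive and fix each point of $\Omega$. In particular, all these mappings send every ball centered at a point of $\Omega$ into itself.

**Lemma 3.1.** *Let $K$ be the closed ball with center $w\in\Omega$ and radius $r$. If $z_n\in K$ and $\|W_nz_n-w\|\to r$, then*

$$z_n\sim W_nz_n\sim S_j'z_n\sim T_j'z_n\qquad\text{for every }j.$$

*Proof.* Put $u_{n,j}=U_{n,j}z_n\in K$. For $n\ge j$,

$$u_{n,j}=(1-\mu_j)z_n+\mu_j\alpha S_j'u_{n,j+1}+\mu_j(1-\alpha)T_j'u_{n,j+1}$$

is a convex combination of points of $K$ with positive weights independent of $n$. Suppose that $\|u_{n,j}-w\|\to r$, as is the case for $j=1$. Then Lemma 2.3 gives

$$z_n\sim u_{n,j}\sim S_j'u_{n,j+1}\sim T_j'u_{n,j+1}, \tag{3.2}$$

and so $r\ge\|u_{n,j+1}-w\|\ge\|S_j'u_{n,j+1}-w\|\to r$. By induction, (3.2) holds for every $j$. In particular, $W_nz_n=u_{n,1}\sim z_n$ and $u_{n,j+1}\sim z_n$. Since $S_j'$ and $T_j'$ are nonexpansive, we may replace $u_{n,j+1}$ by $z_n$ in (3.2). □

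**Theorem 3.2.** *Assume* (H1)–(H4), (C1), (C3), *and*

- (C2′) $0<\liminf\gamma_n\le\limsup\gamma_n<1$ *and* $\limsup\beta_n<1$.

*Then* (1.5) *has exactly one solution $w\in\Omega$. It satisfies $w=P_\Omega(I-A+\gamma f)w$, and the sequences $\{x_n\}$ and $\{y_n\}$ of* (1.4) *converge strongly to it.*

*Proof.* **Step 1: the contractions.** Put $\tau=\overline\delta-\gamma\delta\in(0,1)$. By (H3), $\|I-A\|\le1-\overline\delta$, so $P_\Omega(I-A+\gamma f)$ is a $(1-\tau)$-contraction. Its fixed points are exactly the solutions of (1.5) in $\Omega$. Hence there is exactly one such solution, $w$.

Hypothesis (H3) also forces $B=\overline\beta I$, because

$$\|Bx-\overline\beta x\|^2=\|Bx\|^2-2\overline\beta\langle Bx,x\rangle+\overline\beta^2\|x\|^2\le0.$$

With $b_n=\beta_n\overline\beta$, the scheme therefore reads $y_n=Q_nx_n$, $x_{n+1}=\Phi_nx_n$, where

$$\Phi_nx=b_nx+(1-b_n-\epsilon_n-\alpha_n)Q_nx+\alpha_n\big(\gamma f(x)+(I-A)Q_nx\big). \tag{3.3}$$

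The last bracket is $(1-\tau)$-Lipschitz in $x$, and $1-b_n-\epsilon_n-\alpha_n>0$ for large $n$ by (C1) and (C2′). Thus, for large $n$,

$$\|\Phi_nx-\Phi_ny\|\le(1-\tau\alpha_n)\|x-y\|,\qquad\forall x,y\in H. \tag{3.4}$$

**Step 2: invariant balls.** Fix $r>0$ and let $K=\{x:\|x-w\|\le r\}$. We claim that

$$\Phi_n(K)\subset K\qquad\text{for all large }n. \tag{3.5}$$

Otherwise, for $n$ in an infinite set, there are $z_n\in K$ with $q_n:=\Phi_nz_n\notin K$. Shrinking this set, we may assume that (3.4) holds on it and that $z_n\rightharpoonup z$. All limits in this step are taken along this set.

Since $z_n,Q_nz_n\in K$ and $\alpha_n,\epsilon_n\to0$, formula (3.3) gives

$$q_n\sim p_n:=b_nz_n+(1-b_n)\gamma_nW_nz_n+\sum_{i=1}^N(1-b_n)(1-\gamma_n)\rho_iV_iz_n.$$

Here $p_n$ is a convex combination of points of $K$, while $q_n\notin K$. Hence $\|p_n-w\|\to r$. By (C2′) and Lemma 2.3, $p_n\sim W_nz_n\sim V_iz_n$ for every $i$. So $\|W_nz_n-w\|\to r$, and Lemma 3.1 yields

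$$q_n\sim z_n\sim V_iz_n\sim S_j'z_n\sim T_j'z_n\qquad\text{for all }i,j.$$

Therefore $q_n\rightharpoonup z$, and $z\in\Omega$ by Lemma 2.2.

From (3.4) and $\|z_n-w\|\le r<\|q_n-w\|$ we get

$$\begin{aligned}
\|q_n-w\|^2&=\langle\Phi_nz_n-\Phi_nw,q_n-w\rangle+\langle\Phi_nw-w,q_n-w\rangle\\
&\le(1-\tau\alpha_n)\|q_n-w\|^2+\langle\Phi_nw-w,q_n-w\rangle.
\end{aligned} \tag{3.6}$$

Now $\Phi_nw-w=\alpha_n(\gamma f(w)-Aw)-\epsilon_nw$. Rearranging (3.6), dividing by $\alpha_n$, and using (C1) and (1.5), we obtain

$$\tau r^2\le\Big\langle\gamma f(w)-Aw-\frac{\epsilon_n}{\alpha_n}w,\;q_n-w\Big\rangle\longrightarrow\langle\gamma f(w)-Aw,z-w\rangle\le0.$$

This contradiction proves (3.5).

**Step 3: convergence.** By (3.4) and (3.5), for all large $n$,

$$\operatorname{dist}(x_{n+1},K)\le\|\Phi_nx_n-\Phi_nP_Kx_n\|\le(1-\tau\alpha_n)\operatorname{dist}(x_n,K).$$

Since $1-\tau\alpha_n\le e^{-\tau\alpha_n}$ and $\sum\alpha_n=\infty$, it follows that $\operatorname{dist}(x_n,K)\to0$, that is, $\limsup\|x_n-w\|\le r$. As $r>0$ was arbitrary, $x_n\to w$. Finally, $\|y_n-w\|=\|Q_nx_n-Q_nw\|\le\|x_n-w\|\to0$. □

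*Remark 3.3.* The proof compares with earlier ones as follows.

(1) The iterates are examined only in Step 3. There is no preliminary bound on $\{x_n\}$ and no perturbed scalar recursion, both of which occur in [5, 9, 11]. There is no estimate of $x_{n+1}-x_n$ and no limit mapping $\lim W_n$, as in [5]. There is also no case distinction on the behavior of $\|x_n-w\|$, as in [9, 11]. Lemmas 2.3 and 3.1 replace the results that [5] imports from [2] and [6].

(2) Several ingredients come from earlier work. The identity $R_j=\alpha S_j'+(1-\alpha)T_j'$ and the estimate (3.4) are in [5]. Lemma 3.1 is a sequential form of the convexity arguments of [2, 6], and [11, Theorem 3.1 and Corollary 3.2] give a quantitative counterpart for one family. Step 2 adapts the computation that Maingé's method performs at the indices where $\|x_n-w\|$ increases; compare [9, Lemmas 2.10 and 3.3].

(3) The invariance of one *large* ball is the usual reason why such iterations are bounded. The contribution here is to prove eventual invariance for *arbitrarily small* balls and to let this replace the analysis of the orbit. The weaker control conditions are a by-product, and are to be expected in view of [9–11].

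## 4. Applications

We first confirm that the original theorem is recovered in full.

**Theorem 4.1.** *Theorem T holds. It remains true when* (C4), (C5), *and the restrictions $\rho_i<1$, $\epsilon_n\le\alpha_n$, and $\sup_j\mu_j<1$ are deleted.*

*Proof.* Condition (C2) implies (C2′), so Theorem 3.2 applies. □

The same invariant balls handle the implicit form of the scheme, for which (C3) is not needed.

**Theorem 4.2.** *Assume* (H1)–(H4), (C1), *and* (C2′). *For all large $n$ there is exactly one $v_n\in H$ with*

$$v_n=\alpha_n\gamma f(v_n)+\beta_nBv_n+\big((1-\epsilon_n)I-\beta_nB-\alpha_nA\big)Q_nv_n, \tag{4.1}$$

*and $\{v_n\}$ converges strongly to the solution $w\in\Omega$ of* (1.5).

*Proof.* Equation (4.1) says that $v_n=\Phi_nv_n$, and Steps 1 and 2 did not use (C3). By (3.4), $v_n$ exists and is unique for large $n$. Given $r>0$, the contraction $\Phi_n$ eventually maps the closed ball $K$ of Step 2 into itself, so its fixed point lies in $K$. Thus $\|v_n-w\|\le r$ for all large $n$. □
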